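# Lipschitz Constants Control Curvature: A Sharp Depth Law for End-to-End Taylor Bounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** End-to-end Taylor certificates for smooth neural networks need a bound on the Lipschitz constant of the Hessian, $L_{\nabla^2 f}$. Compositional bounds on this constant can be exponential in the depth even when every layer is a $1$-Lipschitz function of the network input. We determine how large the constant can actually be in that situation. For $\tanh$ networks of depth $L$ and arbitrary width, with spectral norms at most $w>1$, the worst case is
$$L_{\nabla^2 f}=\Theta_w\big(4^{\sqrt{2L\log_2 w}}\big).$$
We prove the corresponding law for every derivative order. For activations with only a Lipschitz second derivative, the worst case is $\Theta(w^L)$. Our main tool is a seminorm that tracks all derivatives at once and is almost preserved by an activation layer. It gives an explicit certificate from any valid Lipschitz constants. It also shows that sampled Jacobians certify those constants, which yields a complete verifier whose overhead is subexponential in the depth.

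## 1 Introduction

Safety verification of a learning-enabled system often reduces to bounding a network output over a set of inputs. For smooth networks, one can expand the whole network around a point and bound the Taylor remainder. The HiTaB framework of Entesari and Fazlyab (2026) carries this out to second order. Its main ingredient is a layerwise recursion that turns Lipschitz constants of the intermediate layers into a bound on $L_{\nabla^2 f}$.

That recursion contains the term $L_\sigma\sum_i|W^I_{ji}|\,L_{\nabla^2a_i^{I-1}}$. Its output therefore carries a product of all the weight matrices, however accurate the supplied Lipschitz constants are. This raises a question:

> If every layer has a small *true* Lipschitz constant as a function of the input, how large can $L_{\nabla^2 f}$ be?

The difficulty is that a network can create an oscillation of tiny amplitude, which Lipschitz constants barely register, and amplify it in later layers. We show that the smoothness of the activation determines exactly how far this can go.

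**Contributions.** Our results are the following.

- **A certificate from Lipschitz constants.** For analytic activations, we bound all derivatives explicitly. The product $P$ of the spectral norms enters the bound on $L_{\nabla^2 f}$ only through $4^{\sqrt{2\log_2(2P/L_f)}}$ (Theorem 3).
- **The exact growth with depth.** We determine the worst case up to a constant factor, both for $\tanh$ (Theorem 4) and for each finite degree of smoothness (Theorem 5).
- **A verifier that samples its own constants.** Jacobians on a grid of subexponential resolution certify the Lipschitz constants of all layers on a box. The cost of complete verification is then governed by the true constants (Theorem 7).

### 1.1 Related Work

**Derivative Bounds for Smooth Networks.** Singla and Feizi (2020), Entesari et al. (2024) and Sharifi and Fazlyab (2024) bound the Hessian, and Entesari and Fazlyab (2026) bound its Lipschitz constant. These bounds are at least linear in the gain from a hidden layer to the output, which can be exponential in the depth. Wei et al. (2026) obtain polynomial second- and third-order bounds when each individual layer map is $1$-Lipschitz, which excludes amplification. Dick et al. (2026) treat random $\tanh$ networks. To our knowledge, no subexponential bound was known when only the maps from the input to the layers are controlled.

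**Lipschitz Estimation.** LipSDP and LipLT (Fazlyab et al., 2019, 2023) give sound constants by relaxing the activations. Sampling methods (Weng et al., 2018) target the true constant but give no certificate. Theorem 3 accepts valid constants from any source, and Proposition 6 says when sampling is sound.

**Interpolation and Composition.** Combining the chain rule with interpolation inequalities goes back to the tame estimates of Moser (1966). Rainer and Schindl (2014) study composition in classes defined by weights on all derivatives. Exponential rates that shrink with smoothness appear in Yomdin's (1987) work on volume growth. Our extremal networks combine repeated folding, as in Telgarsky (2016), with the standard finite-difference construction of a square (see De Ryck et al., 2021). The new points are a composition estimate with constant close to one, the matching depth law, and the sampling certificate.

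## 2 Background and Problem Statement

We consider networks
$$a^0=x\in\mathbb R^n,\qquad z^I=W^Ia^{I-1}+b^I,\qquad a^I=\sigma(z^I),\qquad f=z^L,$$
with $L\ge2$. The output is scalar unless stated otherwise. For a vector-valued map $g$, let
$$M_k(g)=\sup_{x,\ \|h\|_2=1}\Big\|\tfrac{d^k}{dt^k}g(x+th)\big|_{t=0}\Big\|_2 .$$
A symmetric multilinear form on Euclidean space attains its norm on the diagonal (Banach, 1938). Hence $M_1(f)$, $M_2(f)$ and $M_3(f)$ are the smallest valid values of $L_f$, $L_{\nabla f}$ and $L_{\nabla^2f}$.

Except in Section 4.2, we assume that for some $A\ge1$,
$$\sup_u|\sigma^{(r)}(u)|\le r!\,A^{r-1}\qquad(r\ge1).\tag{1}$$
Different neurons may use different activations. Since $|\tanh|\le1$ on the strip $|\mathrm{Im}\,u|\le\pi/4$, Cauchy's estimate gives $A=2$ for $\tanh$. The identity and the cosine satisfy (1) with $A=1$. Sigmoid, softplus, SiLU and GELU satisfy it after division by their Lipschitz constants, because their derivatives are bounded and analytic on a strip.

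We use the inequality of Kolmogorov (1939): for $u:\mathbb R\to\mathbb R$ with $u^{(m-1)}$ Lipschitz and $0\le j\le m$,
$$\|u^{(j)}\|_\infty\le\tfrac\pi2\|u\|_\infty^{1-j/m}\|u^{(m)}\|_\infty^{j/m}.$$
Applied to $u(t)=\frac{d}{dt}v^\top g(x+th)$ for unit vectors $v$ and $h$, it gives
$$M_{j+1}(g)\le\tfrac\pi2\,M_1(g)^{1-j/m}\,M_{m+1}(g)^{j/m}.\tag{2}$$

Our goal is to determine
$$H_k^\sigma(L,w)=\sup M_k(f),$$
where the supremum is over networks of any widths with at most $L$ layers, $\|W^I\|_2\le w$, and $M_1(z^I)\le1$ for every $I$.

## 3 Estimating Higher Derivatives from Lipschitz Constants

An affine layer multiplies a bound on $M_k$ by at most $\|W^I\|_2$, whatever the order $k$. Interpolating down from a high order therefore takes a high root of this loss. The obstacle is that the chain rule produces many terms at high orders. To balance the two effects, we define for $\lambda>0$
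$$N_\lambda(g)=\sup_{m\ge0}\frac{M_{m+1}(g)}{\lambda^m\,2^{\binom m2}} .$$
The first result recovers individual derivatives from this seminorm.

**Proposition 1 (Interpolation).** *Let $M_1(g)\le\ell$ and $N_\lambda(g)\le N$, with $0<\ell\le N$. Let $s\ge0$ solve $\sum_{i\ge0}(s-i)_+=\log_2(N/\ell)$, and put $q_j=\prod_{i=0}^{j-1}2^{\max(s,i)}$. Then $s\le\sqrt{2\log_2(N/\ell)}$, and for all $j\ge0$,*
$$M_{j+1}(g)\le\tfrac\pi2\,\ell\lambda^jq_j,\qquad \ell q_j\le N2^{\binom j2}.$$

The second shows that an activation almost preserves the seminorm. The loss depends only on the Lipschitz constant of its argument, however large the higher derivatives are.

**Proposition 2 (Composition).** *If $M_1(g)\le\ell$ and $\lambda\ge22A\ell$, then*
$$N_\lambda(\sigma\circ g)\le(1+14A\ell/\lambda)\,N_\lambda(g).$$

Chaining these estimates gives the certificate. Appendices A.1–A.3 contain the three proofs.

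**Theorem 3.** *Consider a network satisfying (1), possibly with vector output. Let $\ell_I>0$ be Lipschitz constants of $x\mapsto z^I(x)$, and let $P\ge\max\{\ell_L,\prod_I\|W^I\|_2\}$. Set*
$$\lambda=22A\sum_{I<L}\ell_I,\qquad s=\sqrt{2\log_2(2P/\ell_L)} .$$
*Then $M_k(f)\le\frac\pi2\ell_L\prod_{i=0}^{k-2}\big(\lambda2^{\max(s,i)}\big)$ for every $k\ge2$. In particular, we may take*
$$L_{\nabla f}=\tfrac\pi2\,\ell_L\,\lambda\,2^{s},\qquad L_{\nabla^2f}=\tfrac\pi2\,\ell_L\,\lambda^2\,4^{s}.$$

The bound does not involve the widths. If constants for the post-activations are given instead, one can use $\ell_I=\|W^I\|_2L_{a^{I-1}}$. For a $\tanh$ network with $L=100$, spectral norms $4$ and $\ell_I=1$, the theorem gives $L_{\nabla^2f}<2^{65}$, whereas $P=2^{200}$.

## 4 Worst-Case Growth with Depth

### 4.1 Analytic Activations

The exponent in Theorem 3 is optimal, including its constant. A finer argument also removes the polynomial factor $\lambda^{k-1}$, which gives our main result.

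**Theorem 4.** *For every $w>1$ and $k\ge2$ there are $c,C>0$ such that, for all $L\ge2$,*
$$c\,2^{(k-1)\sqrt{2L\log_2w}}\ \le\ H_k^{\tanh}(L,w)\ \le\ C\,2^{(k-1)\sqrt{2L\log_2w}}.$$
*The lower bound holds with one input and width two. The upper bound holds for all activations satisfying (1), with $C$ also depending on $A$.*

The proof is in Appendices A.4 and A.5. The idea is as follows. A $1$-Lipschitz oscillation of frequency $2^j$ has amplitude at most about $2^{-j}$. The quadratic part of the activation doubles the frequency but squares the amplitude. Restoring the amplitude takes about $j/\log_2w$ layers. Reaching frequency $2^J$ therefore takes about $J^2/(2\log_2w)$ layers, and the $k$th derivative is then of order $2^{(k-1)J}$. The upper bound says that no architecture does better.

**Remark.** In the networks of Appendix A.4, the product of the entrywise absolute weight matrices is $w^{L-O(\sqrt L)}$. The recursion of Entesari and Fazlyab (2026) returns at least this order of magnitude, even when given exact Lipschitz and curvature constants. On the same networks, Theorem 3 with $\ell_I=1$ is within a factor $O(L^2)$ of the true $L_{\nabla^2f}$.

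### 4.2 Activations of Finite Smoothness

Although $L_{\nabla^2f}$ involves only three derivatives of $\sigma$, its worst-case growth depends on the higher ones.

**Theorem 5.** *Let $K\ge3$ and $w>1$. If $|\sigma'|\le1$ and $\sigma',\dots,\sigma^{(K-1)}$ are Lipschitz, then*
$$H_3^\sigma(L,w)\le C\,w^{2L/(K-1)}.$$
*For each $K$, some such $\sigma$ satisfies $H_3^\sigma(L,w)\ge c\,w^{2L/(K-1)}$. The constants do not depend on $L$.*

The proof is in Appendix A.6. The case $K=3$ is the hypothesis of HiTaB. Under that hypothesis alone, the factor $w^L$ cannot be avoided.

## 5 Integration of Components: A Verifier That Samples Its Constants

Theorem 3 is most useful with accurate Lipschitz constants on the input region. We now show that it can be used to find them.

Let $\mathcal X=\{x_c+\delta:\|D^{-1}\delta\|_\infty\le1\}$, with $D$ diagonal and positive definite. Define
$$Z^I(t)=z^I(x_c+D\cos t),\qquad F=Z^L,$$
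with the cosine taken entrywise. This is a network satisfying (1), with one extra layer $Z^0(t)=t$. It evaluates the original network only on $\mathcal X$, and $\max_{[0,\pi]^n}F=\max_{\mathcal X}f$. Set
$$\bar P=\max\Big\{1,\ \|D\|_2\max_I\prod_{i\le I}\|W^i\|_2\Big\},\qquad \Omega=22AL\,2^{\sqrt{2\log_2(2\bar P)}} .$$
We write $\partial$ for the Jacobian.

**Proposition 6 (Sound Sampling).** *Let $\beta\ge1$, and let every point of $[0,\pi]^n$ lie within distance $1/(\pi\beta\Omega)$ of a set $G$. Suppose that $\|\partial Z^I(t)\|_2\le\beta/2$ for all $t\in G$ and $1\le I\le L$. Then every $Z^I$ is $\beta$-Lipschitz, and the following constants are valid:*
$$L_F=\beta,\qquad L_{\nabla F}=\tfrac\pi2\beta^2\Omega,\qquad L_{\nabla^2F}=\tfrac\pi2\beta^3\Omega^2.\tag{3}$$

**Algorithm 1: Taylor Bounds with Sampled Constants**

*Input:* network $f$, box $\mathcal X$, tolerance $\varepsilon$. *Initialize:* $\beta\gets1$.

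1. Partition $[0,\pi]^n$ into the fewest equal cubes of circumradius at most $1/(\pi\beta\Omega)$. Evaluate all $\partial Z^I$ at their centers.
2. If some Jacobian has norm above $\beta/2$, double $\beta$ and return to Step 1.
3. Partition $[0,\pi]^n$ into the fewest equal cubes of circumradius at most $\sqrt{\varepsilon/L_{\nabla F}}$.
4. On each cube, compute the HiTaB certificate for $F$ with the constants (3). This is the minimum of the zeroth-, first- and second-order bounds. Return the largest value $U$.

**Theorem 7.** *Let $\ell_*=\max\{1,\ \|D\|_2\max_I\max_{x\in\mathcal X}\|\partial z^I(x)\|_2\}$. Algorithm 1 returns $U$ with $\max_{\mathcal X}f\le U\le\max_{\mathcal X}f+\varepsilon$. For an absolute constant $C$, the number of points at which it evaluates the network and its derivatives is at most*
$$\Big(C\sqrt n\;\ell_*\max\big\{\Omega,\sqrt{\Omega/\varepsilon}\big\}\Big)^n .$$

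Both results are proved in Appendix A.7. The algorithm is not given $\ell_*$. For a fixed box and bounded spectral norms, $\Omega=2^{O(\sqrt L)}$.

Identity activations are allowed, so $T$ steps of a linear plant in feedback with a fixed network form a network of depth $O(T)$. Any linear function of the state at time $T$ can therefore be bounded end to end. The cost per input coordinate is $2^{O(\sqrt T)}\varepsilon^{-1/2}$ times the true sensitivity $\ell_*$, for $\varepsilon\le1$.

## 6 Conclusion

We determined how well the true Lipschitz constants of a network's layers control its Taylor remainders. For $\tanh$, each further derivative costs a factor $\Theta(2^{\sqrt{2L\log_2w}})$ in the worst case. For finitely smooth activations the cost can be exponential in the depth. The upper bound gives an explicit certificate and a sound way to obtain Lipschitz constants by sampling.

**Limitations and Future Work.** We report no experiments. The constants in Theorem 3 are large, so for shallow networks one should take the minimum with existing bounds. Algorithm 1 assumes exact arithmetic and is exponential in the input dimension. Adaptive sampling is a natural next step.

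## Appendix A: Proofs

Products of vectors are entrywise. We use $\|uv\|_2\le\|u\|_\infty\|v\|_2\le\|u\|_2\|v\|_2$ throughout.

### A.1 Proof of Proposition 1

The bound on $s$ follows from $\sum_{i\ge0}(s-i)_+\ge\int_0^s(s-t)\,dt=s^2/2$. Next,
$$\log_2q_j=\tbinom j2+\sum_{i<j}(s-i)_+ .$$
Thus $\ell q_j\le N2^{\binom j2}$, with equality for $j\ge m:=\lceil s\rceil$. For these $j$, the definition of $N_\lambda$ gives $M_{j+1}(g)\le\ell\lambda^jq_j$.

For $j\le m$ we have $q_j=2^{sj}$. In particular, $M_{m+1}(g)\le\ell(\lambda2^s)^m$, and (2) gives the claim for $j<m$. ∎

### A.2 Proof of Proposition 2

We may assume that $\ell=M_1(g)>0$ and $N=N_\lambda(g)<\infty$. Then $\ell\le N$, and we take $q_j$ from Proposition 1. Along any line, Faà di Bruno's formula reads
$$(\sigma\circ g)^{(k)}=\sum_{r=1}^k\frac{\sigma^{(r)}(g)}{r!}\sum_{\substack{k_1+\dots+k_r=k\\k_i\ge1}}\binom{k}{k_1,\dots,k_r}\prod_{i=1}^rg^{(k_i)}.\tag{4}$$
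The term $r=1$ has norm at most $M_k(g)\le N\lambda^{k-1}2^{\binom{k-1}2}$.

Let $r\ge2$. The multinomial coefficients sum to at most $r^k$. Also $q_aq_b\le q_{a+b}$, because the factors defining $q_j$ are nondecreasing. The $r$th term therefore has norm at most
$$A^{r-1}(\pi\ell/2)^r\lambda^{k-r}\,r^kq_{k-r}.$$

We have $r\le2^{r-1}$ and $r^r\le4^{r-1}2^{\binom{r-1}2}$. The latter holds for $r=2,3$ directly. It follows for larger $r$ from $(r+1)^{r+1}/r^r\le e(r+1)\le2^{r+1}$, valid for $r\ge3$. Hence
$$r^k\le4^{r-1}\,2^{(r-1)(k-r)+\binom{r-1}2}=4^{r-1}\prod_{i=k-r}^{k-2}2^i\le4^{r-1}\frac{q_{k-1}}{q_{k-r}}.$$
Since $\ell q_{k-1}\le N2^{\binom{k-1}2}$, the $r$th term is at most
$$\tfrac\pi2\,(2\pi A\ell/\lambda)^{r-1}\,N\lambda^{k-1}2^{\binom{k-1}2}.$$
Summing over $r\ge2$ and using $\pi^2/(1-2\pi/22)<14$ completes the proof. ∎

### A.3 Proof of Theorem 3

We have $N_\lambda(z^1)=\|W^1\|_2$ and $N_\lambda(Wg+b)\le\|W\|_2N_\lambda(g)$. By Proposition 2,
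$$N_\lambda(f)\le P\prod_{I<L}(1+14A\ell_I/\lambda)\le e^{14/22}P\le2P.$$
Apply Proposition 1 with $\ell=\ell_L$ and $N=2P$. The formula for $k=3$ uses $s\ge\sqrt2>1$. ∎

### A.4 Proof of Theorem 4: Lower Bound

Implicit constants depend only on $w$. Let $\alpha_j=\alpha2^{-j}$, where $\alpha\le1/4$ is a sufficiently small constant with $w\,\mathrm{sech}^2\alpha\ge\sqrt w$. Start with $z^1=x$ and $z^2=u_0:=\alpha\tanh x$. Block $j$ maps a scalar pre-activation $u_j\in[-\alpha_j,\alpha_j]$ to $u_{j+1}$ in two stages.

**Squaring.** Two layers, each with weight norm $1/\sqrt2$, compute
$$v=\tanh1-\tfrac12\Big[\tanh\big(1+\tfrac12\tanh u_j\big)+\tanh\big(1-\tfrac12\tanh u_j\big)\Big].$$
This is an even analytic function of $u_j$. So $v=\psi(u_j^2)$, where $\psi$ is analytic near $0$, $\psi(0)=0$, and $\psi'(0)=\kappa:=-\tanh''(1)/8>0$.

**Amplification.** Let $v_0=\psi(\alpha_j^2)<\alpha_j$ and $v_{i+1}=w\tanh v_i$. Let $n_j$ be the first index with $v_{n_j}\ge\alpha_j$. Append $n_j$ layers $v\mapsto\gamma\tanh v$. All have gain $\gamma=w$, except that the last has gain $\alpha_j/\tanh v_{n_j-1}\in[1,w]$. Their composition $\Psi$ maps $[0,v_0]$ onto $[0,\alpha_j]$. Using the last bias, set $u_{j+1}=\Psi(v)-\alpha_{j+1}$.

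Since $v_{i+1}\ge\sqrt w\,v_i$ for $i<n_j$, we have $\sum_{i<n_j}v_i^2=O(\alpha_j^2)$. Hence $\Psi'=\Gamma_je^{O(\alpha_j^2)}$ on $[0,v_0]$, where $\Gamma_j$ is the product of the gains.

In terms of $y_j=u_j/\alpha_j$, the block is
$$y_{j+1}=2g_j(y_j^2)-1,\qquad g_j(\xi)=\Psi(\psi(\alpha_j^2\xi))/\alpha_j .$$
Here $g_j(0)=0$, $g_j(1)=1$ and $g_j'=\Gamma_j\kappa\alpha_je^{O(\alpha_j^2)}$. Integrating over $[0,1]$ gives $\Gamma_j\kappa\alpha_j=e^{O(\alpha_j^2)}$. Consequently,
$$e^{-\eta_j}\le g_j'\le e^{\eta_j}\ \text{ with }\eta_j=O(\alpha_j^2),\qquad n_j=j/\log_2w+O(1).$$
We take $\alpha$ small enough that $e^{2\sum_j\eta_j}\le2$.

**Lipschitz constants.** Write $e^{\pm\eta}$ for a factor in $[e^{-\eta},e^\eta]$. We have $g_j(\xi)=e^{\pm\eta_j}\xi$ and $1-g_j(\xi)=e^{\pm\eta_j}(1-\xi)$. Therefore
$$\sqrt{1-y_{j+1}^2}=2e^{\pm\eta_j}|y_j|\sqrt{1-y_j^2},\qquad |y_{j+1}'|=4e^{\pm\eta_j}|y_j||y_j'|.$$
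Starting from $y_0'=\sqrt{1-y_0^2}\,\mathrm{sech}\,x$, induction gives
$$2^{j-1}\sqrt{1-y_j^2}\;\mathrm{sech}\,x\ \le\ |y_j'|\ \le\ 2^{j+1}\sqrt{1-y_j^2}\;\mathrm{sech}\,x.\tag{5}$$
Thus $|u_j'|\le2\alpha$, and the two-neuron layers are $1$-Lipschitz. Each amplification step multiplies the derivative by at least $1$, except the last, which multiplies it by at least $1/2$. The remaining layers are therefore $4\alpha$-Lipschitz, and $4\alpha\le1$.

**Higher derivatives.** A network with $J$ blocks has at most $(J+O(1))^2/(2\log_2w)$ layers. For large $L$ we can thus take $J=\sqrt{2L\log_2w}-O(1)\ge1$ and $f=u_J$. For bounded $L$, the network $u_0$ suffices.

Each map $y\mapsto2g_j(y^2)-1$ sends $[-1,0]$ onto $[-1,1]$. Choosing preimages, we find $y_0$ with $y_1\le0$ and $y_J=0$. Then $y_0^2\le e^{\eta_0}/2\le3/4$, so $y_0=\tanh x$ for some $x$ with $\mathrm{sech}\,x\ge1/2$. By (5), $\|f'\|_\infty\ge\alpha/4$, while $\|f\|_\infty\le\alpha2^{-J}$. Kolmogorov's inequality now gives
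$$M_k(f)\ge\alpha(2\pi)^{-k}\,2^{(k-1)J}.\qquad\blacksquare$$

### A.5 Proof of Theorem 4: Upper Bound

Constants $C$ depend only on $w$, $k$ and $A$. The asserted bound increases with $L$, and Theorem 3 covers bounded depth. So we may assume that the network has exactly $L$ layers and that $L$ is large. Put
$$\delta=L^{-36},\qquad\mu_0=\log_2(1/\delta),\qquad J=\sqrt{2L\log_2w+\mu_0^2}=\sqrt{2L\log_2w}+o(1).$$

Fix $x_0$ and a unit vector $h$. For $t\in[-1,1]$, let $u^I(t)=z^I(x_0+\delta th)-z^I(x_0)$. Write $\|u\|=\max_t\|u(t)\|_2$, so that $\|u^I\|\le\delta$. For real $\nu>0$, let $E_\nu(u)$ be the distance from $u$ to the vector polynomials of degree at most $\nu$.

We use two classical facts (DeVore and Lorentz, 1993).

- *Jackson's theorem.* A $\delta$-Lipschitz function on $[-1,1]$ satisfies $E_\nu(u)\le C\delta/\nu$. The approximant can be chosen linear in $u$, so this also holds for vector-valued $u$.
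- *Bernstein's inequality.* A polynomial $p$ of degree at most $\nu$ satisfies $|p^{(k)}(t)|\le C\nu^k\|p\|$ for $|t|\le1/2$.

Let $R\ge1$ be a constant chosen below; the constants $C$ do not depend on it. Write $\nu=R\delta2^\mu$. Define $\tau(\nu)=1$ for $\mu\le\mu_0$, and $\tau(\nu)=2^{(\mu_0^2-\mu^2)/2}$ otherwise. We claim that
$$E_\nu(u^I)\le w^I\tau(\nu)\qquad\text{for all }I\text{ and all }\mu\le J+2k.\tag{6}$$

**Step 1: the recursion.** We prove (6) by induction on $I$. It is trivial for $\mu\le\mu_0$. Fix $\mu\in(\mu_0,J+2k]$. Then $\nu>1$, so $E_\nu(u^1)=0$. Set
$$m=\lceil\mu\rceil\le C\sqrt L,\qquad B_I=w^I\tau(\nu),\qquad\kappa=2^{-m}/R,\qquad y_I=B_I2^m/\kappa .$$
Note that $2^{-m}\le\delta$. Expanding the activations in Taylor series at $z^I(x_0)$ and using (1) gives
$$\frac{E_\nu(u^{I+1})}{B_{I+1}}\le\frac{E_\nu(u^I)}{B_I}+\Delta_I,\qquad\Delta_I=\frac1{B_I}\sum_{r\ge2}A^{r-1}E_\nu\big((u^I)^r\big).$$
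We will show that (6) for layer $I$ implies
$$\Delta_I\le\frac CR\min(y_I,1/y_I)^{1/4}+CL^{-3}.\tag{7}$$
The $y_I$ form a geometric sequence with ratio $w>1$. The right sides of (7) therefore sum over $I<L$ to at most $C/R+CL^{-2}$. This is at most $1$ for a large constant $R$ and large $L$, which closes the induction.

**Step 2: decomposition.** Drop the index $I$, and let $\nu_i=\nu2^{-i/m}$. As a function of $\mu$, $\log_2\tau$ has slope at least $-m$ up to the chosen value. So (6) and Jackson's theorem give
$$E_{\nu_i}(u)\le\min\{B2^i,\ C\kappa2^{i/m},\ \delta\}\qquad(i\ge0).$$
For $0\le i<m^2$, let $p_i$ be a best approximant of degree at most $\nu_i$, and let $p_{m^2}=0$. Since $\nu_{m^2}\le R\delta<1$ and $u(0)=0$, we have $\|u-p_{m^2}\|\le2E_{\nu_{m^2}}(u)$.

Put $v_{-1}=u-p_0$ and $v_i=p_i-p_{i+1}$. Then
$$u=\sum_{i=-1}^{m^2-1}v_i,\qquad\|v_i\|\le C\min\{B2^i,\ \kappa2^{i/m},\ \delta\}.\tag{8}$$
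Expand $u^r$ into products $v_{i_1}\cdots v_{i_r}$. Call a product *bad* if $\sum_a2^{-i_a/m}>1$. Every other product omits $v_{-1}$ and is a polynomial of degree at most $\nu$. Hence $E_\nu(u^r)$ is at most the sum of the norms of the bad products.

**Step 3: negligible terms.** Since $B\ge2^{-m^2}$, the powers $r>m^2$ contribute at most $2^{m^2}\sum_{r>m^2}(A\delta)^r\le C\delta$ to $\Delta_I$.

Consider a bad product with $2\le r\le m^2$, ordered so that $i_1$ is smallest. Call a factor $a\ge2$ *near* if $2^{i_a/m}\le m2^{i_1/m}$, and let $q$ be the number of near factors. Badness implies
$$2^{i_1/m}<r,\qquad2^{i_1}<(1+q+r/m)^m\le(1+q)^me^r.$$
By (8), each near factor has norm at most $Crm2^{-m}$. The product thus has norm at most
$$B\,(Crm)^r\,\big[(1+q)2^{-q}\big]^m\,\delta^{\,r-1-q}.$$
For $q\ge1$ we have $(1+q)2^{-q}\le(3/4)^{q-1}$, and $(3/4)^m\le2^{-m/3}\le\delta^{1/3}$. Unless $(r,q)=(2,1)$, the norm is therefore at most $B(Crm\,\delta^{1/9})^r$. There are at most $(m^2+1)^r$ products for each $r$. Their total contribution to $\Delta_I$ is at most
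$$\sum_{r\ge2}(Cm^5\delta^{1/9})^r\le CL^{-3}.$$

**Step 4: frequency doubling.** It remains to treat bad products $v_iv_j$ with $i\le j$ and $v_j$ near. Badness forces $i=m-d$ with $d\ge1$.

If $d>m/2$, then $\|v_i\|\|v_j\|\le CBm2^{-m/2}$. These pairs contribute at most $Cm^5\delta^{1/2}\le CL^{-3}$.

If $d\le m/2$, then
$$2^{-j/m}>\tfrac12(2-2^{d/m})\ge\tfrac12(1-d/m)\ge\tfrac12\,4^{-d/m}.$$
So $j<m+2d$, which leaves at most $3d$ values of $j$. By (8) and $\kappa^2/B=1/(Ry)$,
$$\frac{\|v_i\|\|v_j\|}{B}\le\frac{C}{Ry}\min(y2^{-d},1)\min(y4^d,1)\le\frac CR\,2^{-d/2}\min(y,1/y)^{1/4}.$$
For the last inequality, bound the two minima by $y2^{-d}$ and $(y4^d)^{1/4}$ when $y\le1$, and by $(y2^{-d})^{1/2}$ and $1$ when $y\ge1$. Since $\sum_dd\,2^{-d/2}<\infty$, this proves (7), and hence (6).

**Step 5: recovering the derivative.** Take $\nu=R\delta2^{J+2k}$ and $\eta=2^{-2J}$. By (6), a best approximant $p$ of $u^L$ of degree at most $\nu$ satisfies
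$$\|u^L-p\|\le2^{(J^2-(J+2k)^2)/2}\le\eta^k.$$
Telescope $p$ over best approximants of degrees $\nu,\nu/2,\nu/4,\dots$, down to a constant. As $k\ge2$, the Jackson and Bernstein estimates give $|p^{(k)}(t)|\le C\delta\nu^{k-1}$ for $|t|\le1/2$.

Let $\phi(\xi)=f(x_0+\xi h)$, and let $Q$ be its $k$th forward difference at $0$ with step $\eta$, divided by $\eta^k$. Since $k\eta\le\delta/2$ for large $L$,
$$|Q|\le C\delta^{1-k}\nu^{k-1}+2^k\le C(R2^J)^{k-1}.$$
By Theorem 3, $M_{k+1}(f)\le\frac\pi2(22AL2^J)^k\le2^{(k+1)J}$ for large $L$. Therefore
$$|\phi^{(k)}(0)-Q|\le k\eta M_{k+1}(f)\le k2^{(k-1)J}.$$
As $x_0$ and $h$ were arbitrary, $M_k(f)=O(2^{(k-1)J})$. ∎

### A.6 Proof of Theorem 5

**Upper bound.** Interpret $M_K$ as an essential supremum along lines. Formula (4) holds almost everywhere for $k=K$, with the derivative of $\sigma^{(K-1)}(g)$ bounded entrywise by $C|g'|$.

Suppose that $\theta_I\ge\max\{1,M_K(z^I)\}$. By (2), the $r$th term of (4) is at most $C\theta_I^{(K-r)/(K-1)}$ for $r\ge2$. We may therefore take
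$$\theta_1=1,\qquad \theta_{I+1}=w\,\theta_I\big(1+C\theta_I^{-1/(K-1)}\big).$$
Since $\theta_I\ge w^{I-1}$, the product of the correction factors converges. So $\theta_L\le Cw^L$, and (2) with $j=2$ and $m=K-1$ gives the claim.

**Lower bound.** Let $\chi:\mathbb R\to[0,1]$ equal $v_+^{K-1}$ for $v\le1/2$, be smooth on $(0,\infty)$, and be constant for $v\ge1$. Define $\sigma(0)=0$ and $\sigma'(u)=1-\chi(u-1)$. This activation satisfies the hypotheses, and $\sigma(u)=u$ for $u\le1$.

With $\rho=(K+1)^{-1/2}$ and $0<h\le1/2$, let
$$z^1_i=1+\rho x-ih\quad(0\le i\le K),\qquad z^2=2^{-K}\sum_{i=0}^K(-1)^i\binom Ki\sigma(z_i^1).$$
Both weight matrices have norm at most $1$. Since $z^2$ is a $K$th finite difference, $|z^2|\le C_0h^K$ and $|(z^2)'|\le C_0h^{K-1}$, for a constant $C_0\ge2^{K-1}$. For $0<\rho x<h$ we have $z^2=-2^{-K}(\rho x)^K/K$, so $M_3(z^2)\ge ch^{K-3}$.

Choose $h$ with $C_0h^{K-1}w^{L-2}=1$, and set $z^{I+1}=w\,\sigma(z^I)$ for $I\ge2$. These layers stay in the linear region of $\sigma$. Hence $z^I=w^{I-2}z^2$, which is $1$-Lipschitz. Finally,
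$$M_3(f)\ge cw^{L-2}h^{K-3}=(c/C_0)\,h^{-2}\ge c'w^{2L/(K-1)}.\qquad\blacksquare$$

### A.7 Proofs of Proposition 6 and Theorem 7

**Proposition 6.** We have $M_1(Z^0)=1\le\beta$. Suppose that $I$ is the first index with $\mu:=M_1(Z^I)>\beta$. Then $1\le\mu\le\bar P$. Apply Theorem 3 to the subnetwork ending at $Z^I$, with constant $\beta$ for its $I$ earlier layers. This gives
$$M_2(Z^I)\le\tfrac\pi2\,\mu\beta\Omega.$$
For each unit vector $v$, the Hessian of $v^\top Z^I$ has norm at most $M_2(Z^I)$. So $\partial Z^I$ is $M_2(Z^I)$-Lipschitz in operator norm.

The function $\|\partial Z^I\|_2$ is even and $2\pi$-periodic in each coordinate, so it attains its maximum $\mu$ in $[0,\pi]^n$. Comparing with a nearby point of $G$ gives $\mu\le\beta/2+\mu/2$, which contradicts $\mu>\beta$.

Theorem 3 with output constant $\min(\beta,\bar P)\ge1$ now gives (3). ∎

**Theorem 7.** The chain rule gives $\|\partial Z^I\|_2\le\ell_*$. The test in Step 2 therefore passes once $\beta\ge2\ell_*$, so the final value satisfies $\beta<4\ell_*$. By Proposition 6, all certificates in Step 4 are valid.

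On a cube of circumradius $r$, the first-order certificate is the maximum of the linear Taylor model plus $L_{\nabla F}r^2/2$. At a maximizer of that model, $F$ is at least the model value minus $L_{\nabla F}r^2/2$. The certificate thus exceeds $\max F$ by at most $L_{\nabla F}r^2\le\varepsilon$.

A partition with circumradius at most $r$ needs $\lceil\pi\sqrt n/(2r)\rceil^n$ cubes. Summing over the geometric sequence of values of $\beta$ and adding the cubes of Step 3 gives the stated count. ∎
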